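# The Price of Imperfect Shared Randomness for Coarse Correlated Equilibrium in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for Coarse Correlated Equilibrium (CCE) in Markov games end with a roll-out, in which a shared random draw selects the policy to be played. Their guarantees assume that this draw is exact and secret. We ask what happens when it is biased by $I$ nats of relative entropy, or leaks $I$ nats to a player. At horizon $H$, existing results bound the added incentive to deviate by $\mathcal O(H\sqrt I)$. We seek a gap of $\varepsilon+KI$ instead, and determine how small the price $K$ can be made in polynomial time. In normal-form games with $N$ players and $A$ actions, $T$ rounds of self-play attain $K=3\sqrt N$ with $\varepsilon=\mathcal O(\sqrt N\log A\log T/T)$. For every fixed $H\ge2$, a polynomial-time algorithm attains $K=\tilde{\mathcal O}(N^{(H-1)/2})$. Lowering either exponent of $N$ is PPAD-hard, even with two states and two actions. For a fixed number of players, in contrast, $K=H\sqrt N$ is attainable in polynomial time.

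**Keywords:** Learning in games, Markov games, coarse correlated equilibrium, shared randomness, information leakage

## 1. Introduction

Agents in multi-agent reinforcement learning often coordinate through a common random signal. In a deployed system, that signal may come from an imperfect generator, and an agent may observe part of it. An equilibrium that relies on the signal should degrade slowly under such defects.

Markov games make this concern concrete. The standard way to extract a CCE from a learning process is the roll-out of Bai et al. (2020), which draws a past iterate for each step of the episode. A player decides whether to deviate without knowing anything about the draws. If a player could see all of them, we would need a Nash equilibrium, which is intractable. We study the regime in between, and look for equilibria in which $I$ nats of information about the draws are worth at most $\varepsilon+KI$. We call $K$ the *price*.

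**Table 1:** Prices attainable in time polynomial in the input and $1/\varepsilon$. Here $\gamma>0$ is any constant.

| Games | Previously (via Pinsker) | Attained here | PPAD-hard (Theorem 7) |
|---|---|---|---|
| Normal-form | $\mathcal O(1/\varepsilon)$ | $3\sqrt N$ (Theorem 3) | $N^{1/2-\gamma}$ |
| Markov, fixed $H\ge2$ | $\mathcal O(H^2/\varepsilon)$ | $\tilde{\mathcal O}(N^{(H-1)/2})$ (Theorem 5) | $N^{(H-1)/2-\gamma}$ |
| Markov, fixed $N$ | $\mathcal O(H^2/\varepsilon)$ | $H\sqrt N$ (Theorem 6) | |

In normal-form games, Soleymani et al. (2025) reached a CCE at rate $\mathcal O(N\log^2A\log T/T)$. Soleymani and Piliouras (2026) and Ha and Luo (2026) improved this to $\mathcal O(\sqrt N\log A/T)$. For Markov games, near-$1/T$ rates for the roll-out are due to Cai et al. (2024), Mao et al. (2024), and Yorulmaz and Başar (2025). The last of these, whose model we adopt, matches the normal-form rate of Soleymani et al. in $T$ and $A$. All these results assume a perfect draw. For an imperfect one they give only what Pinsker's inequality gives, so a gap of order $1/T$ tolerates a leak of order $1/T^2$.

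Leakage has been studied in zero-sum games by Alon et al. (2013). Pricing information in nats goes back to Sims (2003), and Denti and Ravid (2023) study equilibrium predictions under costly information. Two computational works are closest to ours. Foster et al. (2023) show that a CCE mixing *few* product policies is hard to find, because the history reveals the draw. Our lower bound places no limit on the number of policies mixed. Anagnostides et al. (2026) let each player see its own recommended policy, and give a polynomial-time algorithm for a fixed number of players. Our signals may depend on the policies of all players. To our knowledge, the attainable price has not been studied before.

In this work, we determine the exponent of $N$ in the price at every horizon. It is $\max\{1,H-1\}/2$. Thus Markov games, which match normal-form games in their rate of convergence, differ from them by a factor exponential in $H$ once the draw is imperfect. Informally, players protect themselves against a leak by leaning slightly toward the actions that suit the draw. The actions of $N$ such players form a signal that is $\sqrt N$ times stronger. Later players can see this signal and must lean further, and the effect repeats at each step.

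## 2. Preliminaries

### 2.1 Multi-player General-sum Markov Games

A game has $N$ players, horizon $H$, a set $\mathcal S$ of $S$ states, and a fixed initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size at most $A$, and $\mathcal A=\prod_i\mathcal A_i$. The rewards are $r_{i,h}(s,\mathbf a)\in[0,1]$ and the transitions are $P_h(\cdot|s,\mathbf a)$. Games are given succinctly, so that rewards and transitions can be evaluated in polynomial time. The stated running times count these evaluations and arithmetic operations.

### 2.2 Policies and Value Functions

Throughout, $\pi=(\pi_{i,h}(\cdot|s))$ is a product of Markov policies. Its value is $V^\pi_{i,h}(s)$, and $Q^\pi_{i,h}(s,a)$ is the value when player $i$ first plays $a\in\mathcal A_i$. The advantage is $G^\pi_{i,h}(s,a)=Q^\pi_{i,h}(s,a)-V^\pi_{i,h}(s)$.

A deviation $\pi_i'$ may depend on all past states and joint actions. By telescoping, its gain is
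$$\Delta_i(\pi,\pi_i'):=V_{i,1}^{\pi_i',\pi_{-i}}(s_1)-V^\pi_{i,1}(s_1)=\sum_{h=1}^H\mathbb E^{\pi_i',\pi_{-i}}\big[G^\pi_{i,h}(s_h,a_{i,h})\big].\tag{1}$$

### 2.3 Information Feedback

When $H=1$ we drop $h$ and $s$ from the notation. In a round of self-play with profile $\pi$, player $i$ then observes only its own payoff vector $Q_i^\pi$. Our algorithms for $H\ge2$ are centralized and have access to the game.

### 2.4 Correlated Policies and Imperfect Randomness

A *device* is a finitely supported distribution $\mu$ over product Markov policies. Its gap is
$$\text{CCE-Gap}(\mu)=\max_i\sup_{\pi_i'}\mathbb E_{\pi\sim\mu}\,\Delta_i(\pi,\pi_i').$$
The roll-out is a device: it draws indices $j_1\ge\dots\ge j_H$ and plays iterate $j_h$ at step $h$.

**Definition 1 ($(\varepsilon,K)$-CCE).** A device $\mu$ is an $(\varepsilon,K)$-CCE if every device $\nu$ satisfies
$$\text{CCE-Gap}(\nu)\le\varepsilon+K\cdot\mathrm{KL}(\nu\|\mu).$$

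**Lemma 2 (Bias and leakage).** *Let $K>0$.*

1. *A device $\mu$ is an $(\varepsilon,K)$-CCE if and only if $\mathbb E_\mu\exp(\Delta_i(\pi,\pi_i')/K)\le e^{\varepsilon/K}$ for all $i$ and $\pi_i'$.*
2. *In that case, a player who chooses a deviation after seeing a signal $b$ about $\pi\sim\mu$ gains at most $\varepsilon+K\cdot I(b;\pi)$, where $I$ is mutual information.*

A Markov Nash equilibrium is a $(0,K)$-CCE for every $K>0$, so the only obstacle to a small price is computational. Pinsker's inequality gives
$$\text{CCE-Gap}(\nu)\le\text{CCE-Gap}(\mu)+H\sqrt{2\,\mathrm{KL}(\nu\|\mu)},$$
so a device with gap $\varepsilon$ is a $(2\varepsilon,H^2/2\varepsilon)$-CCE. The square root can occur. In matching pennies, the uniform device on the four pure profiles has gap zero, while biasing one player's action by $d$ creates a gap $d$ at divergence $\mathcal O(d^2)$.

## 3. Algorithms and the Main Results

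We present Algorithm 1 for normal-form games and Algorithm 2 for $H\ge2$. Each consists of a policy update, a weight update and a policy output.

> **Algorithm 1: Half-step clairvoyant multiplicative weights** (player $i$)
>
> 1. Set $\eta=N^{-1/2}$, $k=\lceil\log_2T\rceil$ and $M=\lfloor T/k\rfloor$. Let $p_i^1$ be uniform.
> 2. For $t=1,\dots,M$:
>    - **Policy update.** Set $u_i=0$. For $k$ rounds, play the strategy proportional to $p_i^te^{\eta u_i}$ and overwrite $u_i$ with the observed payoff vector. Then set $\pi_i^t\propto p_i^te^{\eta u_i}$.
>    - **Weight update.** Set $p_i^{t+1}=(p_i^t+\pi_i^t)/2$.
> 3. Return the list $\pi^1,\dots,\pi^M$.

Algorithm 2 takes a parameter $\delta\le1/4$ with $1/\delta$ an integer. It uses
$$\ell=2+\log\frac1\delta,\qquad\Lambda=8\ell\sqrt N,\qquad\eta=\frac1{20H\sqrt{\log(eS)}\,\Lambda^{H-1}},\qquad\zeta=\delta\eta.\tag{2}$$
We write $\mathrm{clip}$ for the projection onto $[\delta,1]$. On histories $\tau=(s_k,\mathbf a_k)_{k<h}\in(\mathcal S\times\mathcal A)^{h-1}$, define
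$$q_h^\pi(\tau)=S^{1-h}\prod_{k<h}\pi_k(\mathbf a_k|s_k).$$
This distribution draws all states uniformly and draws the actions from $\pi$.

> **Algorithm 2: $\mathrm{Nest}(h)$** (the weights $\phi$ and anchors $p$ of steps $1,\dots,h-1$ are fixed)
>
> 1. If $h=H+1$, return the single policy given by the **policy update** of Section 3.1.
> 2. For all $(i,s,a)$, let $R_{i,h,s,a}$ be the zero function on $(\mathcal S\times\mathcal A)^{h-1}$.
> 3. For $t=1,\dots,\delta^{-2}$:
>    - Set $\phi_{i,h,s,a}=\mathrm{clip}(\delta R_{i,h,s,a})$.
>    - Compute $\hat w_{i,h,s,a}$ within a factor $e^{\pm\zeta}$ of $\langle q_h^p,\phi_{i,h,s,a}\rangle$. Set $p_{i,h}(a|s)\propto\hat w_{i,h,s,a}$.
>    - Let $\Pi^t$ be the list returned by $\mathrm{Nest}(h+1)$.
>    - **Weight update.** For each $\pi\in\Pi^t$, compute $\hat g^\pi$ within $\delta$ of $g^\pi:=e^{\eta G^\pi}-1$. Add to $R_{i,h,s,a}$ the average over $\pi\in\Pi^t$ of $(q_h^\pi/q_h^p)\,\hat g^\pi_{i,h}(s,a)$.
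> 4. Return the concatenation of the lists $\Pi^t$.

### 3.1 Policy Update

The inner loop of Algorithm 1 is the clairvoyant update of Piliouras et al. (2022). A step size of order $N^{-1/2}$ also underlies the recent normal-form rates cited above.

Algorithm 2 solves one fixed-point problem for all steps at once. Define $\pi(\theta)$ by $\pi_{i,h}(a|s)\propto p_{i,h}(a|s)e^{\theta_{i,h,s,a}}$, and let
$$\mathcal F(\theta)_{i,h,s,a}=\log\frac{\langle q_h^{\pi(\theta)},\phi_{i,h,s,a}\rangle}{\hat w_{i,h,s,a}}+\eta\,G^{\pi(\theta)}_{i,h}(s,a).\tag{3}$$
The first term responds to what the earlier steps reveal. The second responds to the current and later steps. Starting at $\theta=0$, we apply $\mathcal F$ a total of $\lceil\log_2(1/\zeta)\rceil$ times, each time with entrywise error at most $\zeta$. We then return $\pi(\theta)$.

### 3.2 Weight Update

Algorithm 1 moves its anchor only halfway to the new strategy. This makes the cumulative regret pay for its own second moment, much as in the Prod algorithm of Cesa-Bianchi et al. (2007).

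Algorithm 2 runs a smoothed form of regret matching (Hart and Mas-Colell, 2000) for every history. It combines the histories as in the time-selection method of Blum and Mansour (2007). Such weighted regrets arise in Markov games in Erez et al. (2023). The functions $R$ and $\phi$ are never tabulated, since their value at any history can be computed from the stored lists.

### 3.3 Policy Output

The output $\mu$ is uniform on the list returned by Algorithm 1 or by $\mathrm{Nest}(1)$. In the second case, a draw from $\mu$ is a sequence of $H$ indices. Unlike in the usual roll-out, the policy at each step depends on all of them.

### 3.4 Analysis

We begin with normal-form games.

**Theorem 3 (Self-play).** *Let $H=1$ and $T\ge2$. If all players run Algorithm 1, then every device $\nu$ satisfies*
$$\text{CCE-Gap}(\nu)\le\frac{4\sqrt N\log A\,\lceil\log_2T\rceil+2}{T}+3\sqrt N\,\mathrm{KL}(\nu\|\mu).$$

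At $\nu=\mu$, this is within a factor $\mathcal O(\log T)$ of the rate of Soleymani and Piliouras (2026). The same rate now survives a leak of order $1/T$.

For longer horizons, the main step is to show that (3) is a contraction in a norm that discounts each step by $\Lambda$. This yields the following lemma.

**Lemma 4 (Policy update).** *Every policy $\pi$ returned by $\mathrm{Nest}(H+1)$ satisfies, for all $(i,h,s)$,*
$$\sum_a\langle q_h^\pi,\phi_{i,h,s,a}\rangle\,g^\pi_{i,h}(s,a)\le A\delta\qquad\text{and}\qquad\mathbb E_{q_h^p}\big[(q_h^\pi/q_h^p)^2\big]\le e^2.$$

The first inequality drives the regret analysis. The second makes it independent of the number of histories.

**Theorem 5 (Fixed horizon).** *Let $H\ge2$, $\varepsilon\in(0,1]$ and $X=2NHSA/\varepsilon$. For a suitable $\delta$, Algorithm 2 can be implemented in time $X^{\mathcal O(H^2)}$ so that, with probability at least $0.9$, it outputs an $(\varepsilon,K)$-CCE with*
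$$K\le20H^2\sqrt{\log(eS)}\,(CH\log X)^{H-1}\cdot N^{(H-1)/2},$$
*where $C$ is an absolute constant.*

With few players, the amplification can be avoided by making continuation values nearly independent of the draw. Anagnostides et al. (2026) use this idea for payoffs conditioned on a player's own recommendation. We combine it with the fixed-point argument behind deterministic calibration (Kakade and Foster, 2008).

**Theorem 6 (Fixed number of players).** *For $\varepsilon\in(0,1]$, an $(\varepsilon,H\sqrt N)$-CCE can be computed in time $\mathrm{poly}(S)\,(2NHA/\varepsilon)^{\mathcal O(N^2)}$. Its draws at different pairs $(h,s)$ are independent.*

## 4. Hardness Results

The exponents in Theorems 3 and 5 are optimal.

**Theorem 7 (Lower bound on the price).** *Fix $H\ge1$ and $\gamma\in(0,1/2)$, and let $\kappa=\max\{1,H-1\}/2$. Consider games with horizon $H$, two states and two actions per player. Suppose that a randomized polynomial-time algorithm outputs, with probability at least $2/3$, a polynomial-time sampler for an $(N^{-\kappa-1},N^{\kappa-\gamma})$-CCE. Then every problem in PPAD can be solved in randomized polynomial time.*

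The proof uses only the leakage guarantee in part 2 of Lemma 2, with binary signals. In the games it constructs, expected rewards and transitions under product policies can be computed exactly in polynomial time. The theorem therefore covers the roll-out of any efficient learning rule that uses the oracles of Yorulmaz and Başar (2025), whatever its step sizes and weights.

It follows that the exponent $1/2$ in Pinsker's bound cannot be improved with a polynomial prefactor.

**Corollary 8.** *Assume that PPAD has no randomized polynomial-time algorithm. For every $\alpha\in(1/2,1]$ and $C>0$, there is a horizon $H$ at which no algorithm, running in time polynomial in the input and $1/\varepsilon$, outputs a sampler for a device $\mu$ with*
$$\text{CCE-Gap}(\nu)\le\varepsilon+N^C\,\mathrm{KL}(\nu\|\mu)^\alpha\quad\text{for all }\nu.$$

## 5. Conclusion

We have determined how well an efficiently computed CCE can withstand bias and leakage in its shared randomness. At a fixed horizon, the exponent of $N$ in the optimal price is $\max\{1,H-1\}/2$. For a fixed number of players, a price linear in $H$ is attainable.

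Three questions remain open. Our algorithms for $H\ge2$ are centralized, and we do not know whether self-play can match them. Our lower bound concerns mixtures of Markov policies, and mixtures of history-dependent policies might achieve a lower price. Finally, we do not know whether the logarithmic factors in Theorems 3 and 5 are needed.

## References

- N. Alon, Y. Emek, M. Feldman, M. Tennenholtz. Adversarial leakage in games. *SIAM J. Discrete Math.*, 2013.
- I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.
- Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Near-optimal policy optimization for correlated equilibrium in general-sum Markov games. arXiv:2401.15240, 2024.
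- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.
- T. Denti, D. Ravid. Robust predictions in games with rational inattention. arXiv:2306.09964, 2023.
- L. Erez, T. Lancewicki, U. Sherman, T. Koren, Y. Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. *ICML*, 2023. Corrected version: arXiv:2207.14211.
- D. J. Foster, N. Golowich, S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.
- J. Ha, H. Luo. Cautiously adaptive optimistic Hedge in general-sum games: constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.
- S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
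- S. M. Kakade, D. P. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.
- W. Mao et al. $\widetilde O(T^{-1})$ convergence to (coarse) correlated equilibria in full-information general-sum Markov games. *L4DC*, 2024.
- G. Piliouras, R. Sim, S. Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. *NeurIPS*, 2022.
- C. A. Sims. Implications of rational inattention. *J. Monetary Economics*, 2003.
- A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.
- A. Soleymani, G. Piliouras, G. Farina. Faster rates for no-regret learning in general games via cautious optimism. *STOC*, 2025.
- A. E. Yorulmaz, T. Başar. Near optimal convergence to coarse correlated equilibrium in general-sum Markov games. arXiv:2511.02157, 2025.

## Appendix A. Technical Tools and Their Proofs

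**Proof of Lemma 2.** Part 1 follows from the Gibbs variational formula
$$\sup_\nu\{\mathbb E_\nu\Delta-K\,\mathrm{KL}(\nu\|\mu)\}=K\log\mathbb E_\mu e^{\Delta/K}.$$
For part 2, apply Definition 1 to each posterior $\mu(\cdot|b)$ and average over $b$, using $\mathbb E_b\,\mathrm{KL}(\mu(\cdot|b)\|\mu)=I(b;\pi)$. ∎

**Lemma 9 (Tilting).** *Let $x$ be a distribution with $x_a\propto w_ae^{v_a}$, where $w>0$. If $\|v-v'\|_\infty\le d$, then*
$$\sum_aw_ae^{v_a'-\langle x,v'\rangle}\le e^{2d}\sum_aw_a.$$

**Proof.** Let $Z=\sum_aw_ae^{v_a}$. By Jensen's inequality, $\sum_aw_a=Z\,\mathbb E_xe^{-v}\ge Ze^{-\langle x,v\rangle}$. This is the claim for $v'=v$. Passing to $v'$ changes each exponent by at most $2d$. ∎

**Lemma 10 (Inner loop).** *Let $H=1$ and $\eta=N^{-1/2}$. Run the policy update of Algorithm 1 for $k\ge1$ rounds, with positive weights $w_i$ in place of $p_i^t$. Let $u$ and $\pi$ be the results.*

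1. *For all $i$, $\|u_i-Q_i^\pi\|_\infty\le2^{-k}$.*
2. *If every $\log w_{i,a}$ changes by at most $d$, then every $V_i^\pi$ changes by at most $\sqrt Nd$.*

**Proof.** Let $F:\mathcal A\to[0,1]$ and $\pi_j\propto e^{\theta_j}$. The derivative of $\mathbb E_\pi F$ in a direction $\xi$ is $\mathrm{Cov}(F,\sum_j\xi_{j,a_j})$. By Cauchy–Schwarz and independence, its absolute value is at most $\frac12\sqrt N\|\xi\|_\infty$.

Hence one round is a $\frac12$-contraction of $u$ in the sup norm. The first round moves $u$ by at most $1$, which gives part 1.

For part 2, suppose that $u$ has changed by at most $\sqrt Nd$, as it has initially. Then the logits change by at most $2d$, so all expected payoffs change by at most $\sqrt Nd$. Induction over the rounds finishes the proof. ∎

**Lemma 11 (Weights).** *Let $T=\delta^{-2}$ be an integer. For $t\le T$ and at most $A$ indices $a$, let $X_a^t$ be functions on a finite probability space with $\mathbb E(X_a^t)^2\le1$. Put $R_a^t=\sum_{t'<t}X_a^{t'}$ and $\phi_a^t=\mathrm{clip}(\delta R_a^t)$. If $\sum_a\mathbb E[\phi_a^tX_a^t]\le2A\delta$ for every $t$, then*
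$$\sum_a\mathbb E(R_a^{T+1})_+\le5A\delta T.$$

**Proof.** Let $\psi(r)=\int_0^r\mathrm{clip}(\delta u)\,du$. Since $\psi'$ is $\delta$-Lipschitz,
$$\psi(R_a^{t+1})\le\psi(R_a^t)+\phi_a^tX_a^t+\tfrac\delta2(X_a^t)^2.$$
Summing gives $\sum_a\mathbb E\psi(R_a^{T+1})\le\frac52A\delta T$. Now use $r_+\le\psi(r)+1/\delta+\delta|r|$, together with $1/\delta=\delta T$ and $\mathbb E|R_a^{T+1}|\le T$. ∎

## Appendix B. Proofs of Theorems 3 and 6

**Proof of Theorem 3.** Fix $i$ and $a$. Let $v^t=\eta(u_i(a)-\langle\pi_i^t,u_i\rangle)\in[-1,1]$, where $u_i$ is the vector that defines $\pi_i^t$. Lemma 9 with $d=0$ gives $\pi_i^t(a)\ge p_i^t(a)e^{v^t}$. Since $p_i^1(a)\ge1/A$ and $p_i^{M+1}(a)\le1$,
$$\log A\ge\sum_t\log\frac{1+e^{v^t}}2\ge\sum_t\Big(\frac{v^t}2+\frac{(v^t)^2}9\Big)\ge\frac32\sum_t\big(e^{v^t/3}-1\big).$$
The second inequality uses $\log\cosh x\ge x^2/2-x^4/12$. The third uses $e^x\le1+x+\frac23x^2$ for $|x|\le\frac13$.

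By Lemma 10, $G_i^{\pi^t}(a)\le v^t/\eta+2/T$. With $K=3/\eta$ we obtain
$$K\log\mathbb E_\mu e^{G_i^\pi(a)/K}\le\frac2T+\frac{2\sqrt N\log A}M.$$
Mixed deviations follow by convexity. Since $M\ge T/(2k)$, Lemma 2 completes the proof. ∎

**Lemma 12 (Nearly constant payoffs).** *Let $H=1$ and $\eta=N^{-1/2}$, and let $J\ge2$ be an integer. In time $(NAJ)^{\mathcal O(N^2)}$ one can compute a device $\mu$ such that:*

1. *each $V_i^\pi$ varies by at most $4/J$ over the support of $\mu$;*
2. *$\mathbb E_\mu e^{\eta G_i^\pi(a)}\le1+1/J$ for all $i$ and $a$.*

**Proof.** Give $\Omega=\{0,1/J,\dots,1\}^N$ the uniform measure, and set $1/\delta=5AJ|\Omega|^2$ and $T=\delta^{-2}$. The functions $\omega_y(v)=\prod_i(1-J|v_i-y_i|)_+$, for $y\in\Omega$, form a partition of unity on $[0,1]^N$. For each player, we build a sequence to which Lemma 11 applies on $\Omega$.

In round $t$, let $w_{i,a}(v)=\sum_y\omega_y(v)\phi^t_{i,a}(y)$. Let $\pi(v)$ be the profile of Lemma 10 for these weights, with $k=\lceil\log_2(2/\delta)\rceil$. Each $\log w_{i,a}$ is $(NJ/\delta)$-Lipschitz in the sup norm. Hence $v\mapsto V^{\pi(v)}$ is an $(N^{3/2}J/\delta)$-Lipschitz self-map of $[0,1]^N$.

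This map has a fixed point by Brouwer's theorem. A search over a grid of mesh at most $\delta/(2N^{3/2}J^2)$ therefore finds $v^t$ with $\|V^{\pi(v^t)}-v^t\|_\infty\le1/J$. Put
$$\pi^t=\pi(v^t),\qquad X^t_{i,a}(y)=\omega_y(v^t)\big(e^{\eta G_i^{\pi^t}(a)}-1\big).$$
Then $\mathbb E(X^t_{i,a})^2\le(e-1)^2/|\Omega|\le1$. Lemmas 9 and 10 give $\sum_a\mathbb E[\phi^t_{i,a}X^t_{i,a}]\le A(e^\delta-1)\le2A\delta$. By Lemma 11, for all $i$, $a$ and $y$,
$$R^{T+1}_{i,a}(y)\le5A\delta T|\Omega|=\frac T{J|\Omega|}.$$

Choose $y$ with $\sum_t\omega_y(v^t)\ge T/|\Omega|$, and give $\pi^t$ mass proportional to $\omega_y(v^t)$. The last display yields part 2. Every payoff vector in the support is within $2/J$ of $y$, which yields part 1. ∎

**Proof of Theorem 6.** Let $J=\lceil9H^3\sqrt N/\varepsilon\rceil$ and $\bar V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$, apply Lemma 12 to the stage payoffs $(r_{i,h}+P_h\bar V_{i,h+1})(s,\cdot)/H$, obtaining $\mu_{h,s}$. Let $\bar V_{i,h}(s)$ be $H$ times the mean stage payoff under $\mu_{h,s}$. Let $\mu$ be the product of all the $\mu_{h,s}$.

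By backward induction, $|V^\pi_{i,h}-\bar V_{i,h}|\le4H(H-h+1)/J$ on the support of $\mu$. Thus $G^\pi_{i,h}\le H\bar G^\pi_{i,h}+8H^2/J$, where the stage advantage $\bar G^\pi_{i,h}(s,a)$ depends only on $\pi_h(\cdot|s)$. With $K=H\sqrt N$ and $\eta=N^{-1/2}$, equation (1) and Jensen's inequality give
$$\mathbb E_\mu e^{\Delta_i/K}\le e^{8H^3/(JK)}\;\mathbb E_\mu\mathbb E^{\pi_i',\pi_{-i}}\prod_he^{\eta\bar G^\pi_{i,h}(s_h,a_{i,h})}.$$
The draw $\pi_h$ is independent of the tuple formed by the earlier draws, the history up to $s_h$, and the deviator's action $a_{i,h}$. Conditioning from $h=H$ down to $1$ bounds the last expectation by $(1+1/J)^H$. Hence
$$K\log\mathbb E_\mu e^{\Delta_i/K}\le(8H^3+H^2\sqrt N)/J\le\varepsilon,$$
and Lemma 2 applies. ∎

## Appendix C. Proof of Theorem 5

**Proof of Lemma 4.** We define a norm, show that $\mathcal F$ contracts on a ball in that norm, and then derive the two inequalities.

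*The norm.* For $h\ge2$ let $|\xi|_h=\sqrt N\max_{i,s,a}|\xi_{i,h,s,a}|$. For the first step let
$$|\xi|_1=\max_s\max\Big\{\max_{i,a}|\xi_{i,1,s,a}|,\ \Big(\sum_{i,a}p_{i,1}(a|s)\,\xi_{i,1,s,a}^2\Big)^{1/2}\Big\}.$$
Set $\|\xi\|=\max_h\Lambda^{1-h}|\xi|_h$. Then
$$\|\xi\|\le\sqrt N\|\xi\|_\infty\le\Lambda^{H-1}\|\xi\|.\tag{4}$$
Let $\mathcal B$ be the ball of radius $\varrho=4\eta H\sqrt N$ around $0$. On $\mathcal B$ we have $\|\theta\|_\infty\le1/5$ by (2) and (4). So every action probability of every player under $\pi(\theta)$ is within a factor $2$ of that under $p$.

*Scores.* Fix $\theta\in\mathcal B$, $\pi=\pi(\theta)$ and a direction $\xi$. Write $\partial$ for the derivative along $\xi$. The score
$$Z_{k,s}=\partial\log\pi_k(\mathbf a|s)=\sum_j\big(\xi_{j,k,s,a_j}-\mathbb E\,\xi_{j,k,s,a_j}\big)$$
is a sum of independent terms under $\mathbf a\sim\pi_k(\cdot|s)$.

Suppose $|\xi|_k\le1$. Then the entries of $\xi$ at step $k$ lie in $[-1,1]$, and $\sum_j\mathbb E\,\xi_{j,k,s,a_j}^2\le2$. Hence $\mathbb E|Z_{k,s}|\le\sqrt2$, also when one player is left out of the sum. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{Z_{k,s}}\le e^2$.

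By convexity, the score $Z=\partial\log q_h^\pi(\tau)=\sum_{k<h}Z_{k,s_k}$ satisfies
$$\mathbb E_{q_h^\pi}e^Z\le e^2\qquad\text{whenever }\sum_{k<h}|\xi|_k\le1.\tag{5}$$
Under the same condition, for any $\phi$ with values in $[\delta,1]$, Jensen's inequality gives
$$\partial\log\langle q_h^\pi,\phi\rangle=\frac{\mathbb E[\phi Z]}{\mathbb E\phi}\le\log\frac{\mathbb E[\phi e^Z]}{\mathbb E\phi}\le\ell.$$
Applying this to $\pm\xi$ and rescaling, we get $|\partial\log\langle q_h^\pi,\phi\rangle|\le\ell\sum_{k<h}|\xi|_k$ for every $\xi$.

*Contraction.* Let $\|\xi\|\le1$, so that $\sum_{k\le h}|\xi|_k\le2\Lambda^{h-1}$ for every $h$. The derivative of a value is the expected product of the return and the sum of the scores. Hence $|\partial V|$ and $|\partial Q|$ are at most $3H\Lambda^{H-1}$. For $h\ge2$ this gives
$$|\partial\mathcal F|_h\le\sqrt N\big(2\ell\Lambda^{h-2}+6\eta H\Lambda^{H-1}\big)\le\tfrac12\Lambda^{h-1}.$$

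At $h=1$ the first term of (3) is constant, and we need a finer bound on the second. Let $s'$ be the state reached from $s$ under $\pi_1$. Let $d_{i,s,a}\le2$ be the $\ell_1$ distance between the law of $s'$ given $a_i=a$ and its unconditional law. Separating the effect of $\pi_1$ from that of $V_{i,2}$,
$$|\partial G_{i,1}(s,a)|\le3H+3H\Lambda^{H-1}d_{i,s,a}.$$
By Pinsker's inequality and the independence of the actions,
$$\sum_{i,a}p_{i,1}(a|s)\,d_{i,s,a}^2\le4\sum_iI(a_i;s')\le4I(\mathbf a;s')\le4\log S.$$
Therefore
$$|\partial\mathcal F|_1\le3\eta H\sqrt N+6\eta H\Lambda^{H-1}\sqrt{\log(eS)}\le\tfrac12.$$
So $\mathcal F$ is $\frac12$-Lipschitz on $\mathcal B$.

*The iteration.* We have $\|\mathcal F(0)\|\le\sqrt N(\zeta+\eta H)$, and each evaluation error has norm at most $\sqrt N\zeta$. Since $2\zeta\le\eta H$, these two terms sum to at most $\varrho/2$. Hence all iterates stay in $\mathcal B$.

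The residual $r=\|\theta-\mathcal F(\theta)\|$ starts below $1$, and one iteration takes it to at most $r/2+\frac32\sqrt N\zeta$. At the end, $r\le4\sqrt N\zeta$. By (4), $\|\theta-\mathcal F(\theta)\|_\infty\le\delta/5$.

*The two inequalities.* Fix $(i,h,s)$ and put $w_a=\langle q_h^\pi,\phi_{i,h,s,a}\rangle\le1$. By the residual bound, $\pi_{i,h}(a|s)\propto w_ae^{v_a}$ with $|v_a-\eta G^\pi_{i,h}(s,a)|\le\delta/5$. Advantages have mean zero under $\pi$, so Lemma 9 gives
$$\sum_aw_a\,g^\pi_{i,h}(s,a)\le A(e^{2\delta/5}-1)\le A\delta.$$

Finally, let $Z$ be the score at the point $0$ in the direction $\theta$. Jensen's inequality for the normalizing constants gives $q_h^\pi/q_h^p\le e^Z$. Since $\sum_{k<h}|2\theta|_k\le4\varrho\Lambda^{H-2}\le1$, inequality (5) gives $\mathbb E_{q_h^p}e^{2Z}\le e^2$. ∎

**Proof of Theorem 5.** Fix $(i,s)$ and one call of $\mathrm{Nest}(h)$, with output list $\Pi$. The measure $q_h^p$ does not change during this call. Let $X_a^t$ be the increment of $R_{i,h,s,a}$ in iteration $t$.

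Since $|\hat g|\le e^{1/20}-1+\delta\le1/e$, Lemma 4 and convexity give $\mathbb E_{q_h^p}(X_a^t)^2\le1$. Lemma 4 also gives $\sum_a\mathbb E_{q_h^p}[\phi_a^tX_a^t]\le2A\delta$. We apply Lemma 11 and replace $\hat g$ by $g$. For all functions $\chi_a$ from histories to $[0,1]$, this yields
$$\frac1{|\Pi|}\sum_{\pi\in\Pi}\sum_a\langle q_h^\pi,\chi_a\rangle\,g^\pi_{i,h}(s,a)\le6A\delta.\tag{6}$$
The final list is a concatenation of such lists, so (6) also holds for $\pi\sim\mu$.

Now fix a deviation $\pi_i'$. The probability of a trajectory ending in $(s_h,a_{i,h})=(s,a)$ is $\prod_{k<h}\pi_{-i,k}(\mathbf a_{-i,k}|s_k)$ times a factor that does not depend on $\pi$. That factor is a product of transition probabilities and the deviator's action probabilities, and it is zero if the trajectory starts at the wrong state. Summing it over the deviator's past actions gives a function $\chi_{s,a}$ of the states and the other players' actions, with values in $[0,1]$. Thus
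$$\Pr{}^{\pi_i',\pi_{-i}}(s_h=s,\ a_{i,h}=a)=S^{h-1}\langle q_h^\pi,\chi_{s,a}\rangle.$$
With $K=H/\eta$, equation (1), Jensen's inequality and (6) give
$$\mathbb E_\mu e^{\Delta_i/K}\le1+\frac1H\sum_h\mathbb E_\mu\mathbb E^{\pi_i',\pi_{-i}}g^\pi_{i,h}(s_h,a_{i,h})\le1+6S^HA\delta.$$
By Lemma 2, $\mu$ is a $(6KS^HA\delta,K)$-CCE. Take $1/\delta=\lceil X\rceil^{C'H}$ for a large absolute integer $C'$. Then $\ell=\mathcal O(H\log X)$ and $6KS^HA\delta\le\varepsilon$, and (2) gives the stated price.

It remains to bound the running time. The algorithm produces $\delta^{-2H}$ policies. Each estimate is obtained from means of bounded variables, sampled either from $q_h$ or by simulating the game. The means inside logarithms are at least $\delta$. Hoeffding's inequality and a union bound therefore give all required accuracies, with probability $0.9$, in total time $X^{\mathcal O(H^2)}$. ∎

## Appendix D. Proof of Theorem 7

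We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following hold.

- **NOR** (inputs $u,v$; output $w$). If $u=v=0$, then $w=1$. If $u=1$ or $v=1$, then $w=0$.
- **PURIFY** (input $u$; outputs $v,w$). At least one output lies in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.

**Lemma 13 (Fixed points).** *Consider maps $f:[-1,1]^n\to[-1,1]^n$ in which each $f_c$ is a multilinear polynomial in $\mathcal O(1)$ coordinates other than $c$. Finding $y\in[-1,1]^n$ with $\|f(y)-y\|_\infty\le1/4$ is PPAD-hard.*

**Proof.** Give each node $u$ a block of $256$ coordinates, with average $\bar y_u$. Let $T_t(u)$ be the probability that independent signs, with these coordinates as means, have average at least $t$. This is a multilinear function. By Chebyshev's inequality, it is within $1/16$ of $\mathbf 1[\bar y_u\ge t]$ whenever $|\bar y_u-t|\ge1/4$.

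For a NOR gate, set $f=2(1-T_0(u))(1-T_0(v))-1$ on the block of $w$. For a PURIFY gate, set $f=2T_{-1/4}(u)-1$ on the block of $v$, and $f=2T_{1/4}(u)-1$ on the block of $w$.

Decode $u$ as $1$ if $\bar y_u\ge1/2$, as $0$ if $\bar y_u\le-1/2$, and as $\bot$ otherwise. Whenever a gate prescribes an output, $f$ has the right sign and magnitude at least $3/4$ on that block, so the output is decoded correctly. At a PURIFY gate, moreover, $\bar y_u\ge0$ forces $v=1$, and $\bar y_u\le0$ forces $w=0$. ∎

The game is built from two-link congestion games. Let $m\ge4$ be even, and put $\sigma=m^{-H}$ and $\lambda=2\sqrt{H\log m/m}$. Define a latency $L$ by $L(k)=0$ for $k\le m/2$, by $L(m/2+1)=\sigma$, and by
$$L(k+1)=\min\Big\{1,\ \frac k{m-k}L(k)\Big\}\qquad(m/2<k<m).$$
In a group of $m$ players with actions $a_j\in\{\pm1\}$, player $j$ has cost $C_j=L(|\{j':a_{j'}=a_j\}|)$. Let $z$ be the average action of the group, and let $z^\sharp=z\,\mathbf 1[|z|\ge\lambda]$.

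**Lemma 14 (Congestion).** *There are functions $D$ and $F$ of $z$, with $|F|\le\frac12$ and $2D\ge|z^\sharp|-\sigma$, such that*
$$\frac1m\sum_j\big[C_j(\mathbf a)-C_j(b,\mathbf a_{-j})\big]=D+bF\qquad\text{for }b=\pm1.$$

**Proof.** Suppose $k$ players choose $+1$. For $b=+1$ the left side is $\frac{m-k}m[L(m-k)-L(k+1)]$. For $b=-1$ it is $\frac km[L(k)-L(m-k+1)]$. Terms with a zero coefficient are omitted.

Let $D$ and $F$ be the half-sum and half-difference of these two quantities. Then $|F|\le\frac12$, and
$$2mD=d(k)+d(m-k),\qquad\text{where }d(k)=kL(k)-(m-k)L(k+1).$$
We have $d(k)=0$ for $k<m/2$, $d(m/2)=-\sigma m/2$, and $d(k)\ge0$ for $k>m/2$. Thus $2D\ge-\sigma$.

Now let $|z|\ge\lambda$. By symmetry, take $k=m/2+l$ with $l\ge\sqrt{Hm\log m}\ge2$. Since $\frac{m/2+j}{m/2-j}\ge e^{4j/m}$,
$$L(k)\ge\min\{1,\sigma e^{2l(l-1)/m}\}=1.$$
Hence $d(k)\ge2k-m=m|z|$, which gives $2D\ge|z|$. ∎

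**Proof of Theorem 7.** Take $f$ from Lemma 13. By using disjoint copies, we may assume that $n$ is large. Set $m=2n^{\lceil(\kappa+3)/\gamma\rceil}$. Below, $\lesssim$ hides constants that depend only on $H$.

*The game.* There is a live state, in which play starts, and an absorbing dead state with no rewards. For each $h\in[H]$ and $c\in[n]$ there is a group $(h,c)$ of players, whose actions matter only at step $h$. Groups have $m$ members, except that for $H\ge2$ the groups of step 1 have one member. Thus $nm\le N\le Hnm$.

Let $z_{h,c}$ be the average action of group $(h,c)$ at step $h$, and let $\bar z_h=\frac1n\sum_cz_{h,c}$. The game stays live after step $h$ with probability
$$\rho_h=\tfrac12+\tfrac14\bar z_h\ge\tfrac14.$$
For the groups of size $m$, let $D_{h,c}$ and $F_{h,c}$ be as in Lemma 14. Put $B_h=2^{H-h}$ and
$$Y_c=-2F_{H,c},\qquad u_{H,c}=f_c(Y)-Y_c,\qquad u_{h,c}=2B_hF_{h,c}\quad(1<h<H).$$
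While the game is live, member $j$ of group $(h,c)$ receives nothing before step $h$, and receives $u_{k,c}$ at each step $k>h$. At step $h$ it receives
$$\begin{cases}a_jf_c(Y)-2C_j&\text{if }h=H,\\-B_hC_j/(nm)&\text{if }1<h<H,\\0&\text{if }1=h<H.\end{cases}$$
Expectations under product policies reduce to the laws of the group averages, which can be computed by dynamic programming.

Rewards are bounded in terms of $H$, so rescaling them into $[0,1]$ changes $\varepsilon$ and $K$ by a constant factor. In the units above, the assumed algorithm thus yields an $(\varepsilon,K)$-CCE $\mu$ with $\varepsilon\lesssim N^{-\kappa-1}$ and $1\le K\lesssim N^{\kappa-\gamma}$. In particular,
$$\sigma+nm\varepsilon\lesssim\lambda^{2\kappa}.\tag{7}$$

*Signals.* Let $e_{H+1,c}=0$. For $\min\{2,H\}\le h\le H$, define
$$e_{h,c}(\pi)=\mathbb E^\pi\big[u_{h,c}+\rho_h\,e_{h+1,c}(\pi)\ \big|\ \text{live at step }h\big].$$
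Because $\pi$ is Markov, $e_{h+1,c}(\pi)$ is the continuation value of group $(h,c)$ in the live state. By induction, $|e_{h+1,c}|\le B_h$.

Let $y(\pi)=\mathbb E^\pi[Y\mid\text{live at step }H]$. Independence and multilinearity give
$$e_{H,c}(\pi)=f_c(y(\pi))-y_c(\pi).$$
Our goal is to show that these residuals are small for most $\pi\sim\mu$.

From now on, $\mathbb E$ is over $\pi\sim\mu$ and an episode played under $\pi$. Let $\mathbf 1_h$ indicate that step $h$ is live. The following quantity measures how well the history predicts the signals:
$$W_h=\sum_c\sup_{\beta_c}\mathbb E[\mathbf 1_h\,\beta_c\,e_{h,c}].$$
Here $\beta_c$ ranges over $[-1,1]$-valued functions of the actions that the groups of steps $1,\dots,h-1$ took at their own steps.

Let $\phi_c$ be functions of such actions up to and including step $h$, with $|\phi_c|\le B$. Then
$$\Big|\sum_c\mathbb E[\mathbf 1_h\phi_ce_{h+1,c}]\Big|=\Big|\sum_c\mathbb E\Big[\mathbf 1_{h+1}\frac{\phi_c}{\rho_h}e_{h+1,c}\Big]\Big|\le4BW_{h+1}.\tag{8}$$

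*Step 1: the history barely predicts the signals.* Each member of group $(h,c)$ can deviate by playing an action $b$ with mean $\beta_c$. This uses no leak, so it gains at most $\varepsilon$. We average these unilateral gains over the group.

At $h=H$, Lemma 14 shows that the average gain from playing $b$ is
$$(b-z_{H,c})f_c(Y)+2(D_{H,c}+bF_{H,c})\ge b\,u_{H,c}-\lambda-\sigma.\tag{9}$$
Hence $W_H\le n(\lambda+\sigma+\varepsilon)$.

At $1<h<H$, a switch from $a_j$ to $b$ changes $\rho_h$ by $(b-a_j)/(4nm)$. So $4nm$ times the average gain equals
$$(b-z_{h,c})e_{h+1,c}+4B_h(D_{h,c}+bF_{h,c}).$$
We rewrite this as
$$2b\,(u_{h,c}+\rho_he_{h+1,c})-\big(z_{h,c}+\tfrac b2\bar z_h\big)e_{h+1,c}+4B_hD_{h,c}.$$
Substitute $\beta_c$ for $b$, multiply by $\mathbf 1_h$, take expectations, and sum over $c$. For the best choice of the $\beta_c$, the first term gives $2W_h$. In the second term, split every $z_{h,c}$, including those inside $\bar z_h$, into $z^\sharp_{h,c}$ and a remainder of size at most $\lambda$.

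- By (8), the remainders contribute at most $6\lambda W_{h+1}$ in absolute value.
- The parts $z^\sharp$ contribute at most $\frac32B_h\sum_c|z^\sharp_{h,c}|$ pointwise. By Lemma 14, the third term covers this up to $2B_hn\sigma$.

Therefore
$$2W_h\le6\lambda W_{h+1}+2B_hn\sigma+4n^2m\varepsilon.$$
Together with (7), this gives
$$W_h\lesssim n\lambda^{H-h+1}\qquad(2\le h\le H).\tag{10}$$

*Step 2: the first signal is small.* Consider a leaked sign $b$ with $\mathbb E[b|\pi]=\beta(\pi)$. Comparing its conditional law with a uniform sign gives $I(b;\pi)\le\mathbb E\beta^2$.

If $H=1$, let a member of group $(1,c)$ play $b$, with $\beta=e_{1,c}/(2K)\in[-1,1]$. By (9) and Lemma 2,
$$\mathbb E[\beta e_{1,c}]-\lambda-\sigma\le\varepsilon+K\,\mathbb E\beta^2.$$
Hence $\sum_c\mathbb Ee_{1,c}^2\lesssim nK\lambda$.

If $H\ge2$, let the single member of group $(1,c)$ play $b$, with $\beta=e_{2,c}/(8nK)$. For large $n$ this lies in $[-1,1]$. Lemma 2 gives
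$$\frac1{4n}\mathbb E[(\beta-z_{1,c})\,e_{2,c}]\le\varepsilon+K\,\mathbb E\beta^2.$$
Summing over $c$ and using (7), (8) and (10),
$$\sum_c\mathbb Ee_{2,c}^2\le64n^2K\,(n\varepsilon+W_2/n)\lesssim n^2K\lambda^{H-1}.$$

*Step 3: all later signals are small.* Let $E_h=\sum_c\mathbb E[\mathbf 1_he_{h,c}^2]$. For $2\le h<H$, the definition of $e_{h,c}$ gives
$$E_{h+1}=\sum_c\mathbb E[\mathbf 1_h\rho_he_{h+1,c}^2]=\sum_c\mathbb E[\mathbf 1_he_{h,c}e_{h+1,c}]-\sum_c\mathbb E[\mathbf 1_hu_{h,c}e_{h+1,c}].$$
Using $xy\le2x^2+y^2/8$ and $\rho_h\ge\frac14$, the first sum on the right is at most $2E_h+\frac12E_{h+1}$. By (8), the second has absolute value at most $4B_hW_{h+1}$. So
$$E_{h+1}\le4E_h+8B_hW_{h+1}.$$

Every $\pi$ reaches step $H$ live with probability at least $4^{1-H}$. Combining the three steps, for every $H\ge1$,
$$\mathbb E\|f(y(\pi))-y(\pi)\|_2^2\lesssim n^2K\lambda^{2\kappa}+n\lambda\lesssim n^{\kappa+2}m^{-\gamma}(\log m)^\kappa+n\lambda.$$
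By the choice of $m$, the right side tends to $0$ as $n\to\infty$. By Markov's inequality, one sample $\pi\sim\mu$ satisfies $\|f(y(\pi))-y(\pi)\|_\infty\le1/4$ with probability $1-o(1)$. The vector $y(\pi)$ can be computed and checked in polynomial time, so Lemma 13 completes the proof. ∎

**Proof of Corollary 8.** For $x\ge0$ we have $N^Cx^\alpha\le\varepsilon+Kx$ with $K=N^{C/\alpha}\varepsilon^{1-1/\alpha}$. Take $\varepsilon=\frac12N^{-\kappa-1}$. The output of such an algorithm is then an $(N^{-\kappa-1},K)$-CCE with
$$K\le2N^{C/\alpha+(\kappa+1)(1/\alpha-1)}.$$
Since $1/\alpha-1<1$, this is at most $N^{\kappa-1/4}$ for all $N\ge2$ once $H$ is large enough. Theorem 7 now applies. ∎
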